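# Linear gains decide the forward completeness of Lur'e systems with feedthrough and nonexpansive nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controllable and observable linear system with feedthrough $D$ is placed in feedback with a nonlinearity $f$ which is nonexpansive in the Euclidean norm and such that $I-Df$ is radially unbounded. We determine the linear systems for which no such $f$ causes blow-up in finite time. For time-independent $f$ and zero input, the analogue of Kalman's conjecture holds in all dimensions: blow-up is impossible if, and only if, the closed-loop eigenvalues produced by the real linear members of the class have real parts bounded above. All solutions then grow at most exponentially, at a rate independent of $f$. The condition reduces to an explicit algebraic test. If time-dependent nonlinearities or continuous output disturbances are admitted, then real gains have to be replaced by complex ones, and the circle criterion on some right half-plane is necessary and sufficient. Examples show that the first result does not extend to multi-output sector-bounded nonlinearities, or to decentralized monotone ones.

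**Keywords.** Blow-up, circle criterion, feedthrough, forward completeness, Kalman conjecture, Lur'e systems, monotone feedback

**MSC (2020).** 34A12, 34A60, 34C11, 93C10, 93D10.

## 1 Introduction

A Lur'e system is a linear system with a static nonlinearity in its feedback path. The oldest problem in the subject is whether a property which holds for the linear members of a class of nonlinearities holds for the whole class. For stability, this was conjectured by Aizerman for sector bounds and by Kalman for slope bounds. Both conjectures are false [2, 9], although a version with complex gains is true [13, Section 5.6.3]. This paper poses the same problem for the existence of solutions for all future time.

We study the system

$$
\dot x=Ax+Bf(t,y)+B_{\rm e}v,\qquad y=Cx+Df(t,y)+D_{\rm e}v. \tag{1.1}
$$

Without feedthrough, a globally Lipschitz $f$ cannot cause blow-up. Guiver and Logemann [11, Example 3.3(d)] show that it can when $D\ne0$, and question (d) of their paper asks when (1.1) is forward complete for linearly bounded $f$. They give sufficient conditions [11, Corollaries 4.3, 4.8 and 4.16], each of which forces the inverse of $F_t:=I-Df(t,\cdot)$ to grow at most linearly.

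A second group of sufficient conditions comes from the theory of monotone feedback. These rest on passivity of the linear system, possibly after a shift of its poles; see [6, 7, 16], the survey [5] and, for infinite-dimensional systems, [12]. In the other direction, blow-up is known for particular superlinear scalar equations [8, 10, 14, 15]. We are not aware of an earlier necessary and sufficient condition on the linear system.

We normalize the Lipschitz constant of $f$ to one, assume that $F_t$ is radially unbounded, and take $(A,B,C)$ to be controllable and observable. Two questions are answered completely.

- **(a)** Which linear systems make the unforced system (1.1) forward complete for all such time-independent $f$?
- **(b)** What changes if $f$ depends on time, or if the output is disturbed?

Theorem 4.1 answers (a). It is necessary and sufficient that the closed-loop eigenvalues generated by real linear gains stay in some left half-plane. This happens for exactly two types of system. Type I is the known class of systems which are passive, in the scattering sense, after a shift. Systems of type II contain one oscillator of relative degree two and are not passive after any shift. Every other system can be made to blow up, even with $F^{-1}$ growing like a power arbitrarily close to one.

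Theorem 4.5 answers (b): only type I survives, and so the circle criterion on a right half-plane is exact.

The delicate case is $\|D\|=1$. It includes relay feedback and, after a loop transformation, every equation $\dot x=Ax-B\phi(Cx)$ with continuous monotone $\phi$ (Corollary 4.4).

There are two main tools. For type II, we use a Lyapunov function of Lur'e–Postnikov form whose potential is centred on the moving zero of the restoring force. This is needed because a multivariable nonlinearity is in general not a gradient. For necessity, we convert high-gain instability of linear loops into blow-up of a nonlinear loop.

Section 2 contains background material, and Section 3 defines the classes of nonlinearities and the two types. The main results are in Section 4. Section 5 constructs the solutions which blow up. One technical lemma is proved in the Appendix.

## 2 Preliminaries

All norms are Euclidean or induced by Euclidean norms. For a diagonal matrix $\alpha$ and $\omega>0$, we set $\omega^\alpha:=\operatorname{diag}(\omega^{\alpha_i})$. For a rational function $h$, the notation $h\sim\kappa s^{-r}$ means that $s^rh(s)\to\kappa\neq0$ as $s\to\infty$. The symbol $\Delta$ denotes the difference of two values of a quantity. We use three known facts.

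**(F1)** A continuous, injective and radially unbounded map $\mathbb R^p\to\mathbb R^p$ is a homeomorphism [11, Theorem 2.3].

**(F2)** A continuous monotone map $\mathbb R^p\to\mathbb R^p$ has convex fibres, and it is surjective if it is radially unbounded [4, Chapter II].

**(F3)** (Bounded real lemma [1].) Let $(A,B,C)$ be controllable and observable. If $G(s):=C(sI-A)^{-1}B+D$ satisfies $\|G(s)\|\le1$ for $\operatorname{Re}s\ge a$, then there exists $P=P^\top>0$ such that

$$
2x^\top P(Ax+Bu)+\|Cx+Du\|^2-\|u\|^2\le 2a\,x^\top Px\qquad\forall\,x,u. \tag{2.1}
$$

We also need a family of slightly superlinear maps. Let $\alpha\in\mathbb R^{k\times k}$ and $\beta\in\mathbb R^{l\times l}$ be diagonal with non-negative entries, let $N\in\mathbb R^{k\times l}$, and let $\varepsilon\ge0$ be small. Each non-zero vector in $\mathbb R^l$ is uniquely of the form $\rho^{I-\varepsilon\beta}\theta$ with $\rho>0$ and $\|\theta\|=1$. Define

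$$
\phi_\varepsilon(\rho^{I-\varepsilon\beta}\theta):=\rho^{I+\varepsilon\alpha}N\theta,\qquad \phi_\varepsilon(0):=0 .
$$

Then $\phi_\varepsilon(\eta)$ is jointly continuous in $(\varepsilon,\eta)$, we have $\phi_0(\eta)=N\eta$, and

$$
\phi_\varepsilon(\rho^{I-\varepsilon\beta}\eta)=\rho^{I+\varepsilon\alpha}\phi_\varepsilon(\eta)\qquad\forall\,\rho>0,\ \forall\,\eta\in\mathbb R^l. \tag{2.2}
$$

Away from $0$, the map $\phi_\varepsilon$ is smooth. Differentiating its argument and its value with respect to $\rho\theta$, we find that

$$
({\rm d}\phi_\varepsilon)(\rho^{I-\varepsilon\beta}\theta)=\omega^\alpha(N+\varepsilon\alpha N\theta\theta^\top)(I-\varepsilon\beta\theta\theta^\top)^{-1}\omega^\beta,\qquad\omega:=\rho^\varepsilon. \tag{2.3}
$$

At infinity, $\phi_\varepsilon$ grows with exponent at most $(1+\varepsilon\|\alpha\|)/(1-\varepsilon\|\beta\|)$.

**Lemma 2.1.** *Let $W(s)=\hat C(sI-A)^{-1}\hat B$ be a real $l\times k$ transfer function. Assume that*

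$$
W_\infty(s):=\lim_{\omega\to\infty}\omega^\beta W(\omega s)\omega^\alpha
$$

*exists for $s\neq0$, and that $\det(I-NW_\infty)$ has a zero with positive real part. The following statements hold.*

**(1)** *The real parts of the eigenvalues of $A+\hat B\omega^\alpha N\omega^\beta\hat C$, $\omega>0$, are not bounded above.*

**(2)** *For all sufficiently small $\varepsilon>0$, the equation $\dot x=Ax+\hat B\phi_\varepsilon(\hat Cx)$ has a solution which is unbounded on a bounded interval $[0,\tau)$.*

The proof is in the Appendix. It combines Chetaev's instability argument with the device of deforming a linear law into a nearby homogeneous one, which is used for finite-time stabilization in [3].

## 3 Nonlinearities and linear systems: definitions and basic properties

In (1.1), let $x(t)\in\mathbb R^n$ with $n\ge1$, and let $f:\mathbb R_+\times\mathbb R^p\to\mathbb R^m$ be a Carathéodory function. **Throughout, $(A,B)$ is controllable and $(C,A)$ is observable.**

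We use the solution concept of [11]. For $v\in L^\infty_{\rm loc}$, a *pre-trajectory* on $[t_0,\tau)$ satisfies (1.1) almost everywhere, with $x$ locally absolutely continuous and with $y$ and $f(\cdot,y(\cdot))$ locally integrable. The system is *forward complete* if every maximally defined pre-trajectory has $\tau=\infty$. The *unforced* system is (1.1) with $v=0$.

We call $f$

- *admissible* if $f(\cdot,0)$ is locally bounded and $\|F_t(\xi)\|\to\infty$ as $\|\xi\|\to\infty$, uniformly for $t$ in compact sets;
- *regular* if it is admissible and every $F_t$ is injective, and hence a homeomorphism;
- *nonexpansive* if $\|f(t,\xi_1)-f(t,\xi_2)\|\le\|\xi_1-\xi_2\|$ for all $t,\xi_1,\xi_2$;
- *sector-bounded* if $\|f(t,\xi)\|\le\|\xi\|$ for all $t,\xi$.

**Lemma 3.1.** *Assume that $f$ is regular and either nonexpansive or sector-bounded, or that $\|D\|\le1$ and $f$ is admissible and nonexpansive. Then every initial condition and input give rise to a maximally defined pre-trajectory. For every maximally defined pre-trajectory with $\tau<\infty$, we have $\|x(t)\|\to\infty$ as $t\uparrow\tau$.*

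*Proof.* By [11, Theorem 4.10], these conclusions hold for an admissible $f$ which is bounded on compact sets, provided that all the sets $f(t,F_t^{-1}(\zeta))$ are non-empty and convex. For regular $f$, they are singletons.

In the second case, $F_t$ is monotone, and so its fibres are non-empty and convex by (F2). On a fibre, $\Delta\xi=D\Delta f$, and thus $\|\Delta f\|\le\|D\Delta f\|$. As $\|D\|\le1$, it follows that $\Delta f=D^\top D\Delta f=D^\top\Delta\xi$. Hence $f(t,\cdot)$ is affine on each fibre. ∎

The following quadratic form will be used throughout:

$$
\sigma(\zeta,u):=\|\zeta+Du\|^2-\|u\|^2 .
$$

If $\zeta=F_t(\xi)$ and $u=f(t,\xi)$, then $\zeta+Du=\xi$. Nonexpansiveness therefore means that $\sigma(\Delta\zeta,\Delta u)\ge0$, and sector-boundedness means that $\sigma(\zeta,u)\ge0$.

For a time-independent regular $f$, set $\Phi:=f\circ F^{-1}$. Then $F^{-1}=I+D\Phi$, and (1.1) becomes

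$$
\dot x=Ax+B\Phi(Cx+D_{\rm e}v)+B_{\rm e}v .
$$

**Lemma 3.2.** *Let $\Phi:\mathbb R^p\to\mathbb R^m$ be continuous. If $I+D\Phi$ is a homeomorphism, then $f:=\Phi\circ(I+D\Phi)^{-1}$ is regular and $f\circ F^{-1}=\Phi$. If*

$$
\sigma\big(\zeta_1-\zeta_2,\Phi(\zeta_1)-\Phi(\zeta_2)\big)\ge0\qquad\forall\,\zeta_1,\zeta_2\in\mathbb R^p, \tag{3.1}
$$

*then $I+D\Phi$ is a homeomorphism and $f$ is nonexpansive.*

*Proof.* The first claim holds because $F\circ(I+D\Phi)=I$. Under (3.1), the vector $\xi=\zeta+D\Phi(\zeta)$ satisfies $\|\Delta\Phi\|\le\|\Delta\xi\|$. Hence $\|\Delta\zeta\|\le(1+\|D\|)\|\Delta\xi\|$, and (F1) applies. ∎

We turn to the linear system. For $\mathbb F=\mathbb R$ or $\mathbb C$, let $a_{\mathbb F}$ be the supremum of the real parts of the eigenvalues of

$$
A+BK(I-DK)^{-1}C,\qquad K\in\mathbb F^{m\times p},\quad\|K\|\le1,\quad\det(I-DK)\ne0 .
$$

Set $\mathcal U:=\ker(I-D^\top D)$. For $u\in\mathcal U$, define

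$$
e_u:=-Du,\qquad b_u:=Bu,\qquad c_u:=C^\top e_u ,
$$

and let $\mathcal U_0:=\{u\in\mathcal U: b_u=0,\ c_u=0\}$. Expanding the squares shows that

$$
\sigma(\zeta,u+u')=\sigma(\zeta,u')-2e_u^\top\zeta\qquad\forall\,u\in\mathcal U,\ \forall\,u'\in\mathbb R^m. \tag{3.2}
$$

If $\|D\|\le1$, then $\sigma(0,\cdot)$ is negative definite on $\mathcal U^\perp$. We say that $(A,B,C,D)$ is of

- **type I** if $\|D\|\le1$, the form $(u,u')\mapsto c_u^\top b_{u'}$ is symmetric on $\mathcal U$, and $c_u^\top b_u>0$ for all $u\in\mathcal U\setminus\mathcal U_0$;
- **type II** if $\|D\|=1$ and $\mathcal U=\mathbb Ru_0\oplus\mathcal U_0$ for a unit vector $u_0$ such that $b:=b_{u_0}$ and $c:=c_{u_0}$ satisfy

$$
Cb=0,\qquad c^\top B=0,\qquad \gamma:=c^\top Ab>0 .
$$

The two types are mutually exclusive. For $m=p=1$, type I means that $|D|<1$, or that $|D|=1$ and $DCB<0$. Type II then means that $|D|=1$, $CB=0$ and $DCAB<0$.

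The next two results are the scattering form of known passivity arguments [6, 7, 16]. Proofs are included for completeness.

**Lemma 3.3.** *The following statements are equivalent.*

**(1)** *The system is of type I.*

**(2)** *$\|D\|\le1$, and some $P=P^\top>0$ satisfies $Pb_u=c_u$ for all $u\in\mathcal U$.*

**(3)** *Inequality (2.1) holds for some $a\in\mathbb R$ and some $P=P^\top>0$.*

*Proof.* Assume (1). Let $\hat B$ and $\hat C$ have columns $b_u$ and $c_u$, where $u$ runs through a basis of a complement of $\mathcal U_0$ in $\mathcal U$. Then $\hat C^\top\hat B$ is symmetric and positive definite. Statement (2) holds with $P=\hat C(\hat C^\top\hat B)^{-1}\hat C^\top+\Pi$, where $\Pi$ is the orthogonal projection onto $(\operatorname{im}\hat B)^\perp$. If $\mathcal U=\mathcal U_0$, take $P=I$. Conversely, (2) gives $c_u^\top b_{u'}=b_u^\top Pb_{u'}$, and hence (1).

By (3.2), adding $\tilde u\in\mathcal U$ to $u$ changes the left-hand side of (2.1) by $2x^\top(Pb_{\tilde u}-c_{\tilde u})$. Under (2), we may therefore take $u\in\mathcal U^\perp$, and completing the square gives (3). Under (3), this linear term must vanish, and the choice $x=0$ gives $\|D\|\le1$. ∎

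**Proposition 3.4.** *Let the system be of type I. Then (1.1) is forward complete for every admissible nonexpansive $f$, and the unforced system is forward complete for every regular sector-bounded $f$. If $f$ is moreover time-independent and $v=0$, then $x$ grows at most exponentially, at a rate independent of $f$.*

*Proof.* Consider a pre-trajectory and set $u(t):=f(t,y(t))$. In the nonexpansive case, choose $u^*(t)\in f(t,F_t^{-1}(D_{\rm e}v(t)))$. This function is locally essentially bounded, and it may be taken constant if $f$ is time-independent and $v=0$. In the sector-bounded case, set $u^*=0$.

In both cases $\sigma(Cx,u-u^*)\ge0$, and so (2.1) yields

$$
\tfrac{\rm d}{{\rm d}t}x^\top Px\le2a\,x^\top Px+2x^\top P(Bu^*+B_{\rm e}v).
$$

The claims follow from Gronwall's lemma and Lemma 3.1. ∎

## 4 Lur'e systems with feedthrough: forward completeness results

### 4.1 Time-independent nonlinearities and zero input

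**Theorem 4.1.** *For a controllable and observable system $(A,B,C,D)$, the following statements are equivalent.*

**(1)** *The unforced system is forward complete for every time-independent, regular and nonexpansive $f$.*

**(2)** *There exists $a\in\mathbb R$ such that, for every time-independent, admissible and nonexpansive $f$, the unforced system has a solution for each initial state, is forward complete, and all its solutions satisfy $\|x(t)\|=O(e^{at})$.*

**(3)** *$a_{\mathbb R}<\infty$.*

**(4)** *The system is of type I or of type II.*

*If these statements fail, then, for each $\delta>0$, the $f$ violating (1) can be chosen such that $f(0)=0$ and $\|F^{-1}(\zeta)\|=O(\|\zeta\|^{1+\delta})$ as $\|\zeta\|\to\infty$.*

We give some comments and two corollaries before the proof.

**Remark 4.2.** **(a)** The constant implied in (2) may depend on $f$ and on the solution. We do not claim that $a$ can be taken equal to $a_{\mathbb R}$, which would be a form of Kalman's stability conjecture.

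**(b)** Statement (2) allows $F$ to be non-injective. For example, $D=-1$ and $f=-\operatorname{sat}$ give the relay system $\dot x\in Ax-B\operatorname{Sign}(Cx)$.

**(c)** The bound $\|f(t,\xi)\|\le\lambda(t)+\|\xi\|$, with $\lambda$ integrable, never suffices on its own when $\|D\|\ge1$. Take a unit vector $u$ with $\|Du\|\ge1$, and let $(x,y)$ be a response of the linear system to the input $u/(1-t)$. Then $\lambda:=\|Cx\|$ is integrable on $[0,1)$. The pair $(x,y)$ solves the unforced system with $f(t,\xi)=\min\{1/(1-t),\lambda(t)+\|\xi\|\}u$ for $t<1$. It cannot be continued, because $f(\cdot,y(\cdot))$ is not integrable on $[0,1)$. ◇

For a single output, the analogue of Aizerman's conjecture is also true.

**Corollary 4.3.** *If $\operatorname{rank}C=1$, then the unforced system is forward complete for every time-independent, regular and sector-bounded $f$ if, and only if, $a_{\mathbb R}<\infty$.*

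The next corollary concerns ordinary differential equations without feedthrough.

**Corollary 4.4.** *Let $(A,B,C)$ be controllable and observable, with $m=p$. The following statements are equivalent.*

**(1)** *The equation $\dot x=Ax-B\phi(Cx)$ is forward complete for every continuous monotone $\phi:\mathbb R^m\to\mathbb R^m$.*

**(2)** *The real parts of the eigenvalues of $A-BKC$ are bounded above, uniformly over all real $K$ with $K+K^\top\ge0$.*

**(3)** *Either $PB=C^\top$ for some $P=P^\top>0$, or $C(sI-A)^{-1}B=h(s)u_0u_0^\top$, where $u_0$ is a unit vector and $h\sim\gamma s^{-2}$ with $\gamma>0$.*

*Proof.* Apply Theorem 4.1 to $(A-BC/2,B,C,-I)$, writing $\Phi(\zeta)=\zeta/2-\phi(\zeta)$. Here $\sigma(\Delta\zeta,\Delta\Phi)=2\langle\Delta\zeta,\Delta\phi\rangle$. By Lemma 3.2, continuous monotone maps $\phi$ correspond to regular nonexpansive maps $f$, and linear ones correspond to linear ones.

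We have $\mathcal U=\mathbb R^m$ and $c_u=C^\top u$. By Lemma 3.3, type I is the first alternative in (3). Type II means that $B=bu_0^\top$ and $C=u_0c^\top$ for a unit vector $u_0$, with $c^\top b=0$ and $c^\top Ab>0$. By controllability and observability, this is the second alternative. ∎

*Proof of Theorem 4.1.* Statement (2) implies (1), and it implies (3) on taking $f$ linear. Proposition 5.1 below shows that each of (1) and (3) implies (4), and it proves the last assertion. For type I, statement (2) follows from Lemma 3.1 and Proposition 3.4.

It remains to prove (2) for type II. By Lemma 3.1, it suffices to obtain an exponential bound for each pre-trajectory. The constants $\ell,\kappa,L,k,k_1,\dots$ below depend only on the linear system.

*Step 1: coordinates.* Set $z:=c^\top x$ and $\nu:=c^\top Ax$. Complete $z$ to a basis $(z,\eta)$ of the linear functionals which vanish on $b$, where $\eta$ has $n-2$ components. Then $(z,\nu,\eta)$ are coordinates on $\mathbb R^n$. Since $Cb=0$, the vector $Cx$ depends only on $(z,\eta)$.

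Whenever $F(\xi)=Cx$, write

$$
f(\xi)=\gamma^{-1}(\ell z-M)u_0+g+u'',\qquad M\in\mathbb R,\quad g\in\mathcal U^\perp,\quad u''\in\mathcal U_0 .
$$

Let $\mathcal G$ be the set of all quadruples $(z,\eta,M,g)$ obtained in this way. By (3.2), any two of them satisfy

$$
0\le\sigma(C\Delta x,\Delta g)+2\gamma^{-1}(\Delta M-\ell\Delta z)\Delta z .
$$

Recall that $\sigma(0,\cdot)$ is negative definite on $\mathcal U^\perp$. Fixing $\ell$ sufficiently large, we obtain $\kappa,L>0$ such that

$$
\kappa\big(|\Delta z|^2+\|\Delta g\|^2\big)\le\Delta M\,\Delta z+L\|\Delta\eta\|^2\qquad\text{on }\mathcal G. \tag{4.1}
$$

Since $c^\top B=0$ and $Bu''=0$, an unforced pre-trajectory satisfies, almost everywhere,

$$
\dot z=\nu,\qquad\dot\nu=-M+r_1,\qquad\dot\eta=r_2,\qquad(z,\eta,M,g)\in\mathcal G. \tag{4.2}
$$

Here $r_1$ and $r_2$ are fixed linear functions of $(x,g)$.

*Step 2: the potential.* By the proof of Lemma 3.1, the possible values of $M$ at a point $(z,\eta)$ form a non-empty compact interval. This set-valued function is locally bounded and has closed graph. By (4.1), it is strongly monotone in $z$.

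For each $\eta$, it is therefore the subdifferential of a strongly convex function $\Psi(\cdot,\eta)$. We normalize $\Psi(\cdot,\eta)$ to have minimum $0$ and denote its minimizer by $z_*(\eta)$. There exists $g_*(\eta)$ such that $(z_*(\eta),\eta,0,g_*(\eta))\in\mathcal G$. By (4.1), both $z_*$ and $g_*$ are Lipschitz with constant $\sqrt{L/\kappa}$.

We claim that, for all $(z,\eta,M,g)\in\mathcal G$ and all $(z',\eta')$,

$$
\Psi(z',\eta')\ge\Psi(z,\eta)+M(z'-z)-2\sqrt{L\,|M|\,|z'-z_*(\eta)|}\;\|\eta'-\eta\|. \tag{4.3}
$$

To prove this, write $\delta:=\|\eta'-\eta\|$ and $z_*:=z_*(\eta)$, and let $h>0$. We first find $s$ such that

$$
|s-z'|\le h\qquad\text{and}\qquad\Psi(s,\eta)\le\Psi(z',\eta')+L\delta^2|z'-z_*|/h. \tag{4.4}
$$

If $|z'-z_*|\le h$, take $s=z_*$. If $z'>z_*+h$, take $s=z'-h$. Indeed, (4.1) gives

$$
\partial_z\Psi(r,\eta)\le\partial_z\Psi(r+h,\eta')+L\delta^2/h\qquad\text{for a.e. }r,
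$$

and (4.4) follows on integrating over $[z_*,s]$ and using $\Psi(z_*+h,\eta')\ge0$. The case $z'<z_*-h$ is symmetric.

By convexity, $\Psi(s,\eta)\ge\Psi(z,\eta)+M(z'-z)-|M|h$. Combining this with (4.4) and optimizing over $h$ proves (4.3). As $M$ is locally bounded, (4.3) also shows that $\Psi$ is locally Lipschitz.

*Step 3: the Lyapunov function.* Along a pre-trajectory, set

$$
d:=z-z_*(\eta),\qquad Q:=dM,\qquad R^2:=d^2+\nu^2+\|\eta\|^2+R_0^2,
$$

where $R_0:=|z_*(0)|+\|g_*(0)\|$. By (4.1), we have $Q\ge\kappa\|g-g_*(\eta)\|^2\ge0$. The Lipschitz bounds for $z_*$ and $g_*$ now give, almost everywhere,

$$
\|x\|\le kR,\qquad|r_1|+\|r_2\|+|\dot d|\le k\big(R+\sqrt Q\big). \tag{4.5}
$$

The function $t\mapsto\Psi(z(t),\eta(t))$ is locally absolutely continuous. Apply (4.3) at time $t$, with $(z',\eta')$ evaluated at $t'<t$, and let $t'\uparrow t$. This gives

$$
\dot\Psi\le M\nu+2\sqrt{LQ}\,\|r_2\|\qquad\text{a.e.} \tag{4.6}
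$$

For $\lambda\ge1$, define

$$
V:=\tfrac12\nu^2+\Psi(z,\eta)+\lambda d\nu+2\lambda^2d^2+\|\eta\|^2+R_0^2 ,
$$

and note that $V\ge R^2/4$. By (4.2) and (4.6),

$$
\dot V\le\nu r_1+2\sqrt{LQ}\,\|r_2\|+\lambda(\dot d\,\nu-Q+dr_1)+4\lambda^2d\,\dot d+2\eta^\top r_2 .
$$

In view of (4.5), there are $k_1,k_2$, independent of $\lambda$, such that

$$
\dot V\le(k_1-\lambda)Q+k_2\lambda^2R\big(R+\sqrt Q\big).
$$

Choose $\lambda=k_1+1$. Young's inequality then yields $\dot V\le k_3R^2\le4k_3V$, and so

$$
\|x(t)\|\le2k\sqrt{V(t_0)}\;e^{2k_3(t-t_0)} .
$$

This proves (2), with $a=2k_3$. ∎

*Proof of Corollary 4.3.* A nonexpansive $f$ with $f(0)=0$ is sector-bounded. Necessity therefore follows from the last assertion of Theorem 4.1. Sufficiency for type I is part of Proposition 3.4.

For type II, the vector $Cx$ depends on $z$ alone, and so $M$ and $g$ in Step 1 are continuous functions of $z$. The sector bound gives $\kappa(z^2+\|g\|^2)\le zM$ in place of (4.1). Set $z_*=0$, $g_*=0$ and $\Psi(z):=\int_0^zM(s)\,{\rm d}s\ge0$. Then $\dot\Psi=M\nu$, and the estimates of Step 3 apply unchanged. ∎

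### 4.2 Time-dependent nonlinearities and output disturbances

**Theorem 4.5.** *For a controllable and observable system $(A,B,C,D)$, the following statements are equivalent.*

**(1)** *System (1.1) is forward complete for all $B_{\rm e},D_{\rm e}$ and every admissible nonexpansive $f$.*

**(2)** *For $B_{\rm e}=0$ and $D_{\rm e}=I$, no time-independent, regular and nonexpansive $f$ leads to blow-up with a continuous input $v$.*

**(3)** *The unforced system is forward complete for every regular sector-bounded $f$.*

**(4)** *The unforced system is forward complete for every continuous, regular and nonexpansive $f$ with $f(t,0)\equiv0$.*

**(5)** *$a_{\mathbb C}<\infty$.*

**(6)** *$\|G(s)\|\le1$ for all $s$ in some right half-plane.*

**(7)** *The system is of type I.*

The proof requires solutions which blow up for systems of type II. We obtain them by pumping energy into a superlinear oscillator, in the spirit of [8, 15].

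**Lemma 4.6.** *Let the system be of type II, set $e:=e_{u_0}$ and $\Phi(\zeta):=-\gamma^{-1}(e^\top\zeta)^7u_0$, and let $\iota\in\{0,1\}$. There exists a continuous $w:\mathbb R_+\to\mathbb R$, with compact support and with $w^3$ Lipschitz, such that*

$$
\dot x=Ax+B\big(\Phi(Cx+we)-\iota\,\Phi(we)\big)
$$

*has a solution which starts at $t=0$ and blows up in finite time.*

*Proof.* Note that $\|e\|=1$. In the coordinates $(z,\nu,\eta)$, the equation reads

$$
\dot z=\nu,\qquad\dot\nu=-z^7+q,\qquad q:=z^7-(z+w)^7+\iota w^7+c^\top A^2x,
$$

with $\dot\eta$ linear in $x$.

Let $\mathsf c$ be the periodic solution of $\mathsf c''=-\mathsf c^7$ with $\mathsf c(0)=1$ and $\mathsf c'(0)=0$. With $\mathsf s:=\mathsf c'$, we have $\mathsf c^8+4\mathsf s^2=1$. In Lyapunov's generalized polar coordinates $z=\rho\,\mathsf c(\theta)$, $\nu=\rho^4\mathsf s(\theta)$,

$$
\dot\rho=\rho^{-3}\mathsf s\,q,\qquad\dot\theta=\rho^3-\rho^{-4}\mathsf c\,q .
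$$

We generate $w$ by the feedback $w=-\mathsf s(\theta)/\rho$. In the region where $\rho\ge\rho_1\ge1$ and $\|\eta\|\le2\rho^4$, we have $q=7\rho^5\mathsf c^6\mathsf s+O(\rho^4)$. Thus

$$
\dot\rho=7\rho^2\mathsf c^6\mathsf s^2+O(\rho),\qquad\dot\theta=\rho^3+O(\rho),\qquad\dot\eta=O(\rho^4).
$$

Write $7\mathsf c^6\mathsf s^2=\mu+\chi'(\theta)$, where $\mu>0$ is constant and $\chi$ is periodic. Then $\tilde\rho:=\rho-\chi(\theta)/\rho$ satisfies $\dot{\tilde\rho}=\mu\rho^2+O(\rho)$. If $\rho_1$ is large, it follows that, throughout the region,

$$
\dot{\tilde\rho}\ge\tfrac\mu2\tilde\rho^2,\qquad\|\dot\eta\|\le\tfrac{\rm d}{{\rm d}t}\tilde\rho^4,\qquad|\tilde\rho-\rho|\le1,\qquad\tilde\rho^4<2\rho^4 .
$$

A solution with $\eta(0)=0$ and $\rho(0)>\rho_1+2$ therefore stays in the region, and $\rho\to\infty$ at a finite time $\tau$. Along this solution, $w=O(\rho^{-1})$ and $\dot w=O(\rho^2)$. Hence $w(t)\to0$ as $t\uparrow\tau$, and $w^2\dot w$ is bounded. Extend $w$ by zero. ∎

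*Proof of Theorem 4.5.* By Proposition 3.4, statement (7) implies (1) and (3). These imply (2) and (4), respectively.

Assume (2) or (4). By Proposition 5.1, the system is of type I or II. Suppose that it is of type II. By (3.2), the map $\Phi$ of Lemma 4.6 satisfies (3.1), and so it comes from a regular nonexpansive $f_0$. Lemma 4.6 with $\iota=0$ and $v=we$ contradicts (2).

To contradict (4), take $w$ from Lemma 4.6 with $\iota=1$, and set

$$
y^*:=we+D\Phi(we),\qquad f(t,\xi):=f_0(\xi+y^*(t))-f_0(y^*(t)).
$$

This $f$ belongs to the class in (4), and $f(t,F_t^{-1}(\zeta))=\Phi(\zeta+we)-\Phi(we)$. Thus each of (2) and (4) implies (7).

Next assume (7), and let $x$ be an eigenvector of $A+BK(I-DK)^{-1}C$ with eigenvalue $s$, where $K$ is complex and $\|K\|\le1$. With $y:=(I-DK)^{-1}Cx$ and $u:=Ky$, we have $y=Cx+Du$ and $\|u\|\le\|y\|$. The Hermitian extension of (2.1) gives $\operatorname{Re}s\le a$, and so (5) holds.

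Assume (5). Then $\|D\|\le1$, by Theorem 4.1. Suppose that $\operatorname{Re}s>a_{\mathbb C}$ and that $y:=G(s)u$ satisfies $\|y\|>\|u\|$. The gain $K:=uy^*/\|y\|^2$, where $*$ now denotes the conjugate transpose, has norm less than one. The vector $(sI-A)^{-1}Bu$ is non-zero because $y\ne Du$, and it is a closed-loop eigenvector with eigenvalue $s$. This contradiction proves (6).

Finally, (6) implies (7), by (F3) and Lemma 3.3. ∎

The following examples mark the limits of Theorem 4.1. For $w$ as in Lemma 4.6, applied to the type II system $\ddot z=u$, $y=z-u$, set $\tilde w(\eta):=w(\ln\max\{\eta,1\})$.

**Example 4.7.** **(a)** The system

$$
\ddot z=u_1,\qquad\dot\eta=\eta+u_2,\qquad y=(z-u_1,\ \eta)^\top
$$

is controllable, observable and of type II, so that $a_{\mathbb R}<\infty$. Take $\iota=1$ and set

$$
M(z,\eta):=(z+\tilde w(\eta))^7-\tilde w(\eta)^7,\qquad\Phi:=(-M,0)^\top .
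$$

The map $I+D\Phi:(z,\eta)\mapsto(z+M,\eta)$ is a homeomorphism, and $\sigma(\zeta,\Phi(\zeta))=\|\zeta\|^2+2zM\ge0$. Thus $\Phi$ comes from a time-independent, regular and sector-bounded $f$. Nevertheless, a solution with $\eta(t)=e^t$ blows up. Hence the rank assumption in Corollary 4.3 cannot be dropped.

**(b)** Consider the Lur'e system with four decentralized channels and nilpotent feedthrough

$$
\ddot z=-\phi_1\big(z+\phi_2(\phi_3(\eta)-\eta)\big),\qquad\dot\eta=\eta-\phi_4(\eta).
$$

For linear $\phi_i$ with slopes $k_i\ge0$, the eigenvalues are $\pm{\rm i}\sqrt{k_1}$ and $1-k_4$. Now take $\iota=0$, let $\ell>0$ be a Lipschitz constant for $w^3$, and set

$$
\phi_1(s)=s^7,\qquad\phi_2(s)=(\ell s)^{1/3},\qquad\phi_3(s)=s+\tilde w(s)^3/\ell,\qquad\phi_4=0 .
$$

These functions are continuous and non-decreasing, and a solution with $\eta(t)=e^t$ blows up. Diagonal linear gains therefore do not decide forward completeness for diagonal monotone nonlinearities. ◇

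## 5 Sufficient conditions for blow-up

**Proposition 5.1.** *Assume that the system is neither of type I nor of type II. Then $a_{\mathbb R}=\infty$. Moreover, for each $\delta>0$, there exists a time-independent, regular and nonexpansive $f$, with $f(0)=0$ and $\|F^{-1}(\zeta)\|=O(\|\zeta\|^{1+\delta})$ at infinity, for which the unforced system is not forward complete.*

*Proof.* We suppose that the conclusion fails, and deduce that the system is of type I or II.

*Step 1: $\|D\|\le1$.* Suppose that $\|D\|>1$. The set of pairs $(e,u)$ with $e^\top Du>\|e\|\|u\|$ is then open and non-empty. As $G-D\not\equiv0$, there are unit vectors $e,u$ such that

$$
d:=e^\top Du>1\qquad\text{and}\qquad e^\top(G(s)-D)u\sim\kappa s^{-r}
$$

for some $\kappa\ne0$ and $r\ge1$. Set $N:=\operatorname{sign}\kappa$, $\alpha:=r$ and $\beta:=0$. Let $\psi(z)$ be the sum of $Nz/(d-1)$ and either $N\omega^rz$ or $\phi_\varepsilon(z)=N|z|^{\varepsilon r}z$.

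In both cases, $|\Delta z|\le(d-1)|\Delta\psi|$. For $\Phi(\zeta):=\psi(z)u$, where $z=e^\top\zeta$, we obtain

$$
\|\Delta\zeta+D\Delta\Phi\|\ge d|\Delta\psi|-|\Delta z|\ge\|\Delta\Phi\|,
$$

which is (3.1). Absorb the term $Nz/(d-1)$ into $A$. This does not change the leading term $\kappa s^{-r}$, and so $1-NW_\infty(s)=1-|\kappa|s^{-r}$ has a positive zero. Lemmas 2.1 and 3.2 give the conclusion of the proposition, contrary to our supposition.

*Step 2: a test.* Let $U\in\mathbb R^{m\times k}$ and $E\in\mathbb R^{l\times p}$. Call $(U,E,\alpha,\beta,N)$ *feasible* if

$$
\sigma(\zeta,U\omega^\alpha N'\omega^\beta E\zeta)\ge0
$$

for all $\zeta$, all $\omega>0$ and all $N'$ in a neighbourhood of $N$.

For feasible data and small $\varepsilon$, the map $\Phi(\zeta):=U\phi_\varepsilon(E\zeta)$ satisfies (3.1). To see this, note that $S:=\{u:\sigma(\zeta_1-\zeta_2,u)\ge0\}$ is closed and convex, because $\|D\|\le1$. If the segment $[\zeta_2,\zeta_1]$ lies in $\ker E$, then $\Delta\Phi=0\in S$. Otherwise, it meets $\ker E$ in at most one point. Away from that point, the continuous function $t\mapsto\Phi(\zeta_2+t(\zeta_1-\zeta_2))$ is smooth, and its derivative lies in $S$ by (2.3). Averaging over $[0,1]$ gives $\Delta\Phi\in S$.

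Set $W(s):=EC(sI-A)^{-1}BU$. Lemmas 2.1 and 3.2, together with our supposition, now give the following test.

> **(T)** If the data are feasible and $W_\infty$ exists, then $\det(I-NW_\infty)$ has no zero with positive real part.

*Step 3: single channels.* For $u\in\mathcal U$, set $h_u(s):=c_u^\top(sI-A)^{-1}b_u$. If $h_u\sim\kappa s^{-r}$, then $(u,e_u^\top,r,0,-1)$ is feasible by (3.2), and the determinant is $1+\kappa s^{-r}$. By (T), we must have $\kappa>0$ and $r\le2$.

*Step 4: couplings.* Let $u\in\mathcal U$ satisfy $c_u^\top b_u=0$. By Step 3, either $h_u\sim\gamma s^{-2}$ with $\gamma>0$, or $h_u\equiv0$. In the first case, let $r=1$. In the second, set $\gamma:=0$ and let $r\ge1$ be arbitrary. Write $z:=e_u^\top\zeta$.

Suppose that a unit vector $u'$ satisfies $c_u^\top(sI-A)^{-1}Bu'\sim\kappa s^{-r}$. Changing the sign of $u'$ if necessary, we may assume that $\kappa>0$. Take

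$$
U=(u,u'),\quad E=e_u^\top,\quad\alpha=\operatorname{diag}(2r,r),\quad\beta=0,\quad N=(-1,1)^\top .
$$

By (3.2), the quantity in the definition of feasibility is at least

$$
-\big(2N_1'+(N_2')^2\big)\omega^{2r}z^2, \tag{5.1}
$$

which is non-negative for $N'$ near $N$. The determinant is $1-\kappa s^{-r}+\gamma s^{-2r}$. In both cases, it has a zero with positive real part, contradicting (T).

Suppose instead that a unit vector $e'$ satisfies $e'^\top C(sI-A)^{-1}b_u\sim\kappa s^{-r}$, where again we may assume that $\kappa>0$. Take

$$
U=u,\quad E=(e_u,e')^\top,\quad\alpha=0,\quad\beta=\operatorname{diag}(2r,r),\quad N=(-1,1).
$$

The quantity in the definition of feasibility equals

$$
\|\zeta\|^2-2N_2'\omega^rz\,e'^\top\zeta-2N_1'\omega^{2r}z^2,
$$

which is again bounded below by (5.1). The determinant is unchanged, and (T) is contradicted once more.

If $h_u\equiv0$, it follows that $c_u^\top(sI-A)^{-1}B\equiv0$ and $C(sI-A)^{-1}b_u\equiv0$. By controllability and observability, $u\in\mathcal U_0$. Consequently, each $u\in\mathcal U\setminus\mathcal U_0$ has one of two orders:

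- *order one*, meaning that $c_u^\top b_u>0$;
- *order two*, meaning that $Cb_u=0$, $c_u^\top B=0$ and $c_u^\top Ab_u>0$.

*Step 5: pairs of channels.* Let $u_1,u_2\in\mathcal U$, and take $U=(u_1,u_2)$, $E=(e_{u_1},e_{u_2})^\top$ and $\alpha=\beta$. By (3.2), the data are feasible whenever $N+N^\top<0$. Apply (T) with

$$
N=\pm\begin{pmatrix}0&1\\-1&0\end{pmatrix}-\mu I,\qquad\mu>0,
$$

and let $\mu\downarrow0$. By Hurwitz's theorem, if $W_\infty$ exists, then neither of the functions

$$
1\pm\big((W_\infty)_{12}-(W_\infty)_{21}\big)+\det W_\infty \tag{5.2}
$$

has a zero with positive real part. They do not vanish identically, since they tend to $1$ at infinity.

For $\alpha=I/2$, we have $W_\infty=K/s$, where $K_{ij}=c_{u_i}^\top b_{u_j}$. If $K_{12}\ne K_{21}$, then the roots of $s^2-|K_{12}-K_{21}|s+\det K$ have positive sum, which is impossible. Hence the form $c_u^\top b_{u'}$ is symmetric on $\mathcal U$. If no vector has order two, the system is of type I.

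Assume, finally, that $u_1$ has order two, and suppose that there exists $u_2\in\mathcal U\setminus(\mathbb Ru_1+\mathcal U_0)$. The off-diagonal entries of $W$ are $O(s^{-2})$, since $Cb_{u_1}=0$ and $c_{u_1}^\top B=0$.

If $u_2$ has order one, take $\alpha=\operatorname{diag}(1,1/2)$. Then $W_\infty=\operatorname{diag}(\gamma s^{-2},\kappa s^{-1})$ with $\gamma,\kappa>0$. The function (5.2) equals $1+\gamma\kappa s^{-3}$, which has a zero with positive real part.

If $u_2$ has order two, then so has every non-trivial linear combination of $u_1$ and $u_2$. The matrix $H$ with entries $c_{u_i}^\top Ab_{u_j}$ therefore has positive definite symmetric part, and so $\det H>0$. For $\alpha=I$, we have $W_\infty=H/s^2$, and one of the functions (5.2) equals

$$
s^{-4}\big(s^4-|H_{12}-H_{21}|s^2+\det H\big).
$$

The polynomial in brackets is even and is positive on the imaginary axis. It thus has a zero with positive real part.

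Both cases are impossible. Hence $\mathcal U=\mathbb Ru_1\oplus\mathcal U_0$, and the system is of type II. ∎

## A Appendix: proof of Lemma 2.1

Let $A$ be $n\times n$, and set $\chi(s):=\det(sI-A)$ and $T(s):=\operatorname{adj}(sI-A)\hat B$. The matrix polynomials

$$
\omega^{-n}\omega^\beta\hat CT(\omega s)\omega^\alpha \tag{A.1}
$$

have degree less than $n$ and converge pointwise to $s^nW_\infty(s)$ for $s\neq0$. Their coefficients therefore converge. In particular, the limit defining $W_\infty$ is locally uniform for $s\ne0$, and $W_\infty(s)\to0$ as $s\to\infty$. Let $s_0$ be a zero of $\det(I-NW_\infty)$ with $\operatorname{Re}s_0>0$.

**(1)** We have

$$
\det\big(I-\omega^\alpha N\omega^\beta W(\omega s)\big)=\det\big(I-N\omega^\beta W(\omega s)\omega^\alpha\big).
$$

By Hurwitz's theorem, this function has a zero $s_\omega$ for all large $\omega$, with $s_\omega\to s_0$. Then $\omega s_\omega$ is a closed-loop eigenvalue, and its real part tends to infinity.

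**(2)** Write $\partial={\rm d}/{\rm d}t$ and consider the equation

$$
\chi(\partial)\pi=\phi_\varepsilon\big(\hat CT(\partial)\pi\big),\qquad\pi(t)\in\mathbb R^k. \tag{A.2}
$$

Since $(sI-A)T(s)=\chi(s)\hat B$, each solution $\pi$ gives a solution $x=T(\partial)\pi$ of $\dot x=Ax+\hat B\phi_\varepsilon(\hat Cx)$. With $\xi:=(\pi,\dot\pi,\dots,\pi^{(n-1)})$, equation (A.2) takes the block companion form

$$
\dot\xi=\mathcal A\xi+\mathcal B\phi_\varepsilon(\mathcal C\xi),\qquad\mathcal C\xi=\hat Cx. \tag{A.3}
$$

Set $\Gamma:=\operatorname{diag}(\alpha-nI,\dots,\alpha-2I,\alpha-I)$ and

$$
\mathcal A_\omega:=\omega^{-1}\omega^{-\Gamma}\mathcal A\omega^\Gamma,\qquad\mathcal C_\omega:=\omega^\beta\mathcal C\omega^\Gamma .
$$

Note that $\omega^{-\Gamma}\mathcal B\omega^\alpha=\omega\mathcal B$. As $\omega\to\infty$, the matrix $\mathcal A_\omega$ tends to the block shift $\mathcal A_\infty$. The blocks of $\mathcal C_\omega$ are the coefficients of (A.1), and so $\mathcal C_\omega$ has a limit $\mathcal C_\infty$. The matrix $\mathcal M:=\mathcal A_\infty+\mathcal BN\mathcal C_\infty$ is the block companion matrix of $s^n(I-NW_\infty(s))$, and hence has the eigenvalue $s_0$.

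For small $\varepsilon$ and $\xi\ne0$, write $\xi=\rho^{I+\varepsilon\Gamma}\theta$ with $\|\theta\|=1$. Set $X:=\rho\theta$ and $\omega:=\rho^\varepsilon$. Then $\mathcal C\xi=\rho^{I-\varepsilon\beta}\mathcal C_\omega\theta$, and (2.2) turns (A.3) into

$$
(I+\varepsilon\Gamma\theta\theta^\top)\dot X=\rho^{1+\varepsilon}\big(\mathcal A_\omega\theta+\mathcal B\phi_\varepsilon(\mathcal C_\omega\theta)\big).
$$

Thus $\dot X=\rho^{1+\varepsilon}(\mathcal M\theta+r)$, where $r\to0$ uniformly in $\theta$ as $(\varepsilon,\omega)\to(0,\infty)$.

Choose $a\in(0,\operatorname{Re}s_0)$ such that $\mathcal M-aI$ has no eigenvalue on the imaginary axis. Solving Lyapunov equations on its stable and unstable subspaces, we obtain a symmetric matrix $P$ which has a positive eigenvalue and satisfies

$$
(\mathcal M-aI)^\top P+P(\mathcal M-aI)\ge2I .
$$

There exist $\varepsilon_0,\omega_0>0$ such that $2\|P\|\|r\|\le1$ whenever $\varepsilon\le\varepsilon_0$ and $\omega\ge\omega_0$. Fix $\varepsilon\in(0,\varepsilon_0]$ and set $V:=X^\top PX$. On the non-empty set where $V>\|P\|\omega_0^{2/\varepsilon}$, we have $\omega\ge\omega_0$, and therefore

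$$
\dot V\ge\rho^\varepsilon(2aV+\rho^2)\ge\big(V/\|P\|\big)^{1+\varepsilon/2}.
$$

A maximal solution of (A.3) which starts in this set remains in it. Its interval of existence $[0,\tau)$ is bounded, and $\xi$ is unbounded on that interval. If $x$ were bounded on $[0,\tau)$, then (A.3) would be a linear equation with bounded forcing, and $\xi$ would be bounded. Hence $x$ is unbounded. ∎
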